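# Repeated Dollar Auctions: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Waniek, Tran-Thanh and Michalak [16] bounded the regret of the ELP algorithm in repeated dollar auctions in terms of the independence number of a directed neighbourhood graph. Their argument rests on a graph inequality that is usually proved by combining Turán's theorem, repeated vertex deletion, rounding and a clique blow-up. We replace these steps with one observation: in a random sample of strategies, those revealed by no other member of the sample form an independent set. Together with a geometric series, this controls both the variance of the reward estimates and the cost of exploration. We obtain the theorem of [16] for all directed neighbourhood graphs, with a smaller constant and without its positivity assumption on the exploration probabilities.

**Keywords:** dollar auction; side observations; independence number

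## 1. INTRODUCTION

In Shubik's dollar auction [14], two players bid for a prize and each pays her last bid, whoever wins. The game is a standard model of escalation. O'Neill [13] solved a single auction between rational players with finite budgets. A player who meets the same unknown rival many times faces a different task, since she must learn which strategy works.

Waniek, Tran-Thanh and Michalak [16] treated this task as an adversarial bandit problem in which playing one strategy may reveal the rewards of others. Their main result, Theorem 2 of [16], concerns the ELP algorithm of Mannor and Shamir [11]. For $K$ strategies and learning rate $\beta<1/(2K)$, it bounds the regret after $T$ auctions by

$$
9\beta T\alpha\log\frac{6K}{\alpha\varepsilon}+\frac{\log K}{\beta}. \tag{1}
$$

Here $\alpha$ is the independence number of the neighbourhood graph, and $\varepsilon$, assumed positive, is the smallest exploration probability. The other upper bounds in [16] are derived from this one.

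The difficult part of (1) is a weighted inequality for directed graphs, which [16] imports from Alon et al. [3]. Every proof of such an inequality known to us [1, 2, 3, 10] has four stages:

1. Turán's theorem supplies a vertex of large in-degree.
2. Deleting such vertices one at a time gives an unweighted inequality.
3. The weights are rounded, and the rounding error is estimated.
4. Each vertex is replaced by a clique, which reduces the rounded problem to the unweighted one.

We show that none of these stages is needed. Specifically:

- We prove a sharper graph inequality by taking one expectation and summing a series (Lemma 1).
- We apply it to the graph and to its reverse, and obtain a bound that implies (1) (Theorem 2). The only outside result used is the minimax theorem.
- Our bound does not involve $\varepsilon$. This matters in the auction, where $\varepsilon=0$ as soon as the prefix graph carries any side information (Proposition 4).

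Section 2 fixes the model, and Section 3 contains the whole proof. Section 4 returns to auction strategies. We then discuss earlier work and conclude.

## 2. PRELIMINARIES

Logarithms are natural. For a distribution $p$ and a set $S$, we write $p(S)=\sum_{g\in S}p_g$.

### 2.1 The Dollar Auction

Two players with budget $b$ take turns either raising the bid or quitting. The higher bidder receives the stake, and both pay. Our player has a set $\mathcal S_0$ of $K$ deterministic strategies and uses one of them in each of $T$ auctions.

A strategy $g$ is a *prefix* of $f$ if, in every state, $g$ either moves as $f$ does or quits. (Handing the opening move to the opponent does not count as quitting.) This relation is a partial order. Playing $f$ reveals the reward of each prefix $g$: follow the record of the auction until it ends or $g$ quits.

### 2.2 The Multi-Armed Bandit Model

Since [16] also applies its theorem to side information other than prefixes, we allow arbitrary directed graphs.

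Before round $t$, the opponent fixes hidden rewards $r_g(t)\in[0,1]$, and the player is shown a directed *neighbourhood graph* $G_t$ on $\mathcal S_0$ with a loop at every vertex. Both may depend on earlier rounds. The player then draws a strategy $f_t$ and earns $r_{f_t}(t)$. For each arc $f_t\to g$ she observes a value $\hat r_g(t)\in[-1,1]$ whose mean, given everything up to and including her draw, is $r_g(t)$. For prefixes, the observation is exact.

The *independence number* $\alpha(G)$ is the largest size of a vertex set with no arc between distinct members. We fix $\alpha\le K$ such that $\alpha(G_t)\le\alpha$ for all $t$. For a fixed graph $G$, take $\alpha=\alpha(G)$.

The regret of an algorithm $A$ is

$$
U_A(T)=\max_{h\in\mathcal S_0}\mathbb E\sum_{t=1}^T\bigl(r_h(t)-r_{f_t}(t)\bigr).
$$

The expectation is left implicit in [16], and this is the quantity bounded in the analyses [3, 11] on which that paper relies. If the rewards do not react to the player, conditioning on them shows that our bounds also hold with the maximum inside the expectation. Section 5.1 comments on the adaptive case.

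We use von Neumann's minimax theorem [15] in the following form. For every finite real matrix $B$,

$$
\max_q\min_g\sum_f q_fB_{fg}=\min_p\max_f\sum_g B_{fg}\,p_g, \tag{2}
$$

where $q$ and $p$ range over probability distributions on the rows and the columns.

## 3. META-BIDDING ALGORITHM

We first prove the graph inequality, then recall the algorithm, and finally bound its regret.

### 3.1 Neighbourhoods in a Random Sample

Let $N_f^+=\{g:f\to g\}$ be the set of strategies that $f$ reveals, and let $N_g^-=\{f:f\to g\}$ be the set of strategies that reveal $g$.

**LEMMA 1.** *Let $G$ be a finite directed graph with a loop at every vertex. For every probability distribution $p$ on its vertices and every $c>0$,*

$$
\sum_g\frac{p_g}{p(N_g^-)+c}\le\alpha(G)\log\Bigl(1+\frac1c\Bigr).
$$

**PROOF.** Draw $X_1,\dots,X_n$ independently from $p$. Call an index $i$ *unseen* if no $j\ne i$ has $X_j\to X_i$. The vertices at unseen indices are distinct, because of the loops, and no arc joins two of them. So at most $\alpha(G)$ indices are unseen. Taking the expectation of their number gives

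$$
n\sum_g p_g\bigl(1-p(N_g^-)\bigr)^{n-1}\le\alpha(G). \tag{3}
$$

Expanding each fraction as a geometric series, we get

$$
\sum_g\frac{p_g}{p(N_g^-)+c}
=\sum_{n\ge1}\sum_g\frac{p_g\bigl(1-p(N_g^-)\bigr)^{n-1}}{(1+c)^n}
\le\sum_{n\ge1}\frac{\alpha(G)}{n(1+c)^n}
=\alpha(G)\log\Bigl(1+\frac1c\Bigr).\qquad\square
$$

The factor $\log(1+1/c)$ cannot be lowered. For a total order on $K$ vertices and uniform $p$, we have $\alpha(G)=1$, and the left side tends to $\int_0^1dx/(x+c)=\log(1+1/c)$ as $K\to\infty$.

### 3.2 The ELP Algorithm

The algorithm and its parameters are those of [11, 16]. The pseudocode in [16] uses one symbol for both kinds of neighbourhood. We follow [11], where the linear program and the estimator use the strategies that reveal $g$.

> **Algorithm 1 (ELP).** Fix $\beta\in(0,\frac1{2K})$ and set $w_g(1)=1/K$ for all $g$. In round $t$, with neighbourhoods taken in $G_t$:
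>
> 1. Choose a distribution $q(t)$ that maximises $\min_g q(N_g^-)$. Let $\lambda(t)$ be the maximum, and put $\gamma(t)=\beta/\lambda(t)$.
> 2. Put $W(t)=\sum_g w_g(t)$ and $\pi_g(t)=w_g(t)/W(t)$.
> 3. Play $f_t$ drawn from $P(t)=(1-\gamma(t))\pi(t)+\gamma(t)q(t)$.
> 4. Let $o_g(t)=\sum_{f\to g}P_f(t)$. Put $\tilde r_g(t)=\hat r_g(t)/o_g(t)$ if $f_t\to g$, and $\tilde r_g(t)=0$ otherwise.
> 5. Put $w_g(t+1)=w_g(t)\exp(\beta\tilde r_g(t))$.

The uniform distribution is a candidate in step 1, and $g\in N_g^-$. Hence

$$
\lambda(t)\ge\frac1K>2\beta\qquad\text{and}\qquad\gamma(t)<\frac12. \tag{4}
$$

### 3.3 Regret Analysis

**THEOREM 2.** *For every $\beta\in(0,\frac1{2K})$, the regret of ELP satisfies*

$$
U_A(T)\le4\beta T\alpha\log\Bigl(1+\frac1{2\beta}\Bigr)+\frac{\log K}{\beta}.
$$

*In particular, if $\varepsilon=\min_{t,g}\gamma(t)q_g(t)$ is positive, then $U_A(T)$ is at most (1).*

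**PROOF.** Let $L=\alpha\log(1+\frac1{2\beta})$, which is the bound of Lemma 1 for $c=2\beta$. We omit $t$ when working within one round.

*Variance.* Since $\gamma<1/2$ and $\gamma q(N_g^-)\ge\gamma\lambda=\beta$, we have $o_g\ge\frac12\pi(N_g^-)+\beta$. Lemma 1 gives

$$
\sum_g\frac{\pi_g}{o_g}\le2L. \tag{5}
$$

*Exploration.* Apply (2) to the adjacency matrix of $G_t$. It yields a distribution $p$ with $p(N_f^+)\le\lambda$ for all $f$. By (4), and by Lemma 1 for the reversed graph,

$$
\frac1{2\lambda}\le\sum_f\frac{p_f}{p(N_f^+)+2\beta}\le L,
\qquad\text{so}\qquad\gamma\le2\beta L. \tag{6}
$$

*Exponential weights.* The rest is the usual calculation [5, 11]. As $o_g\ge\beta$, we have $\beta\tilde r_g\le1$. We use $e^z\le1+z+z^2$ for $z\le1$, together with $\log y\le y-1$ and $W(1)=1$. For every strategy $h$,

$$
\begin{aligned}
\beta\sum_t\tilde r_h(t)-\log K
&\le\log W(T+1)
=\sum_t\log\sum_g\pi_g(t)e^{\beta\tilde r_g(t)}\\
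&\le\beta\sum_t\sum_g\pi_g(t)\bigl(\tilde r_g(t)+\beta\tilde r_g(t)^2\bigr).
\end{aligned} \tag{7}
$$

Let $\mathbb E_t$ denote expectation given everything fixed before $f_t$ is drawn, including $G_t$ and $r(t)$. Strategy $g$ is observed with probability $o_g$, so $\mathbb E_t\tilde r_g=r_g$ and $\mathbb E_t\tilde r_g^2\le1/o_g$. Also, $\mathbb E_t r_{f_t}\ge(1-\gamma)\sum_g\pi_gr_g\ge\sum_g\pi_gr_g-\gamma$. By (5) and (6),

$$
\mathbb E_t\sum_g\pi_g\bigl(\tilde r_g+\beta\tilde r_g^2\bigr)
\le\mathbb E_t r_{f_t}+\gamma+2\beta L
\le\mathbb E_t r_{f_t}+4\beta L.
$$

Taking expectations in (7) and dividing by $\beta$ proves the first claim.

For the second claim, $\varepsilon\le\gamma/K\le\gamma\lambda=\beta$. Since $\beta<1/2$ and $\alpha\le K$,

$$
1+\frac1{2\beta}\le\frac1\beta\le\frac1\varepsilon\le\frac{6K}{\alpha\varepsilon}.\qquad\square
$$

In [16], the tuned value of $\beta$ is expressed through $\varepsilon$, which itself depends on $\beta$. Theorem 2 permits an explicit choice.

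**COROLLARY 3.** *Let $K\ge2$ and $\alpha T\log(1+T)>K^2\log K$. With $\beta=\frac12\sqrt{\frac{\log K}{\alpha T\log(1+T)}}$,*

$$
U_A(T)\le4\sqrt{\alpha T\log K\,\log(1+T)}.
$$

**PROOF.** The condition on $T$ says that $\beta<1/(2K)$. If $1/(2\beta)\le T$, substitute into Theorem 2. Otherwise the claimed bound equals $2\log K/\beta>4T\log2>T$, and regret never exceeds $T$. $\square$

## 4. BIDDING WITH PREFIXES

We now explain why the removal of $\varepsilon$ is useful when the side information comes from the auction alone.

### 4.1 The Exploration Distribution

**PROPOSITION 4.** *Suppose that $f\to g$ exactly when $g$ is a prefix of $f$. If some strategy in $\mathcal S_0$ is a proper prefix of another, then $\varepsilon=0$.*

**PROOF.** Let $D$ be the set of maximal strategies in the prefix order. Every strategy is a prefix of a member of $D$, so the uniform distribution on $D$ shows that $\lambda\ge1/|D|$. For $g\in D$ we have $N_g^-=\{g\}$, so every optimal $q$ has $q_g\ge1/|D|$. Thus $q$ vanishes outside $D$, and $D\ne\mathcal S_0$ by assumption. $\square$

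The hypothesis behind (1) therefore fails for these graphs, while Theorem 2 applies to all of them.

### 4.2 Strategies with Threshold

The threshold strategies of [16] follow O'Neill's strategy while the opponent's bid is below some $\theta\in\{0,\dots,b\}$, and quit otherwise. They form a chain in the prefix order, so $\alpha=1$ and $K\le b+1$. Under the conditions of Corollary 3,

$$
U_A(T)\le4\sqrt{T\log(b+1)\log(1+T)}.
$$

This is the $\tilde O(\sqrt T)$ rate stated in [16], now without the assumption $\varepsilon>0$.

## 5. RELATED WORK

Our proof draws on three lines of work.

### 5.1 Bandits with Side Observations

The exponential weights calculation is due to Auer et al. [5]. Mannor and Shamir [11] introduced ELP and the decomposition of its regret into variance and exploration. They obtained bounds in terms of the independence number for undirected graphs, and in terms of the clique-partition number for directed ones. Apart from the proofs of (5) and (6), we follow their argument.

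On a graph with only loops, ELP is the Exp3 algorithm of [5]. Dani and Hayes [7] showed that an adaptive opponent can force Exp3 to incur regret $\Omega(T^{2/3})$ when the maximum is taken inside the expectation. For adaptive opponents, (1) should therefore be read as in Section 2.2.

### 5.2 Inequalities for Directed Graphs

The four-stage argument described in the introduction comes from Alon et al. [3] and reappears in [1, 2]. The statement closest to Lemma 1 is Lemma 1 of Kocák et al. [10]. By that same argument, they bound the sum in our lemma by

$$
2\alpha\log\Bigl(1+\frac{\lceil K^2/c\rceil+K}{\alpha}\Bigr)+2.
$$

This form remains in use, for instance in the recent work of Zhang et al. [17]. Our bound is smaller and does not depend on $K$.

The quantity $1/\lambda$ is the fractional domination number of the graph. The proof in [16] charges $\beta\alpha$ per round for exploration, which amounts to $1/\lambda\le\alpha$. That holds for undirected graphs and partial orders, but a directed triangle has $\alpha=1$ and $1/\lambda=3/2$. General graphs thus need a step such as (6). Harutyunyan et al. [9] proved the sharp bound $1/\lambda\le2\alpha$, and one of their proofs also passes to the dual program. Our estimate is weaker by a logarithmic factor, but it suffices here and needs no second graph argument.

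### 5.3 Leave-One-Out Arguments

Counting the sample points that the rest of the sample misses is the idea behind the Good–Turing estimator [8]. Berend and Kontorovich [6] bounded the expected missing mass in a metric space by covering numbers. Maurer [12] studied the number of sample points that lie far from all the others. Inequality (3) is a directed-graph form of this leave-one-out count. It is also akin to the probabilistic proof of the Caro–Wei bound [4], which computes the expected size of a random independent set.

We do not claim the counting idea itself. To our knowledge, what is new is summing it over all sample sizes to obtain Lemma 1, and using that lemma for both terms of the regret.

## 6. CONCLUSIONS

The regret bound for repeated dollar auctions follows from the fact that a sample has at most $\alpha$ unseen members, combined with the minimax theorem and the standard analysis of exponential weights. The proof covers directed and changing graphs, noisy observations and adaptive opponents, and it needs no lower bound on individual exploration probabilities. Since Lemma 1 does not refer to ELP, it can also replace the inequality of [10] in the analysis of other algorithms.

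## APPENDIX

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\mathcal S_0$, $K$ | Available strategies and their number |
| $T$, $U_A(T)$ | Number of auctions and regret |
| $N_f^+$, $N_g^-$ | Strategies revealed by $f$; strategies revealing $g$ |
| $\alpha$ | Bound on the independence numbers of the graphs |
| $\beta$, $\gamma$ | Learning rate and exploration rate |
| $q$, $\lambda$ | Solution and value of the linear program |
| $\pi$, $P$ | Normalised weights and playing distribution |
| $o_g$ | Probability of observing $g$ |
| $r_g$, $\hat r_g$, $\tilde r_g$ | True, observed and importance-weighted reward |
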